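\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\loss}{\mathcal{L}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\wref}{\hat w^*}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Emp}{\widehat{\mathbb{P}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}

\title{Generalization at the end of hinge loss training:\\
shallow leaky ReLU networks of any width\\ learn a halfspace on the sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field theory explains how a wide shallow network learns a linear rule while the training set is effectively infinite. Training continues far beyond that stage, and the final network is shaped by the few examples closest to the boundary. We bound its test error. We consider one hidden layer of leaky ReLUs with a positive leak, with both layers trained by gradient flow on the hinge loss. The $N$ examples are uniform on a sphere in dimension $d\ge3$ and are labeled without noise by a halfspace, so the classes have no margin. For fixed $d$ and Gaussian initialization at any bounded mean-field scale, we prove that the test error is at most the training loss plus $N^{-5/63}$, with high probability and up to logarithmic factors. The bound holds at all times and does not depend on the width. For arbitrary initializations of squared norm at most $d^{-1/2}(d/N)^{1/8}$, we prove the same with $(d/N)^{1/27}$ and constants independent of $d$. The mechanism is that the weights cannot grow without making the output steeper across the boundary. We do not claim that the exponents are optimal, and the pure ReLU is not covered.
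\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
Large neural networks are usually trained until they fit their data, and they often generalize although they could have fitted arbitrary labels. Explaining this from the training dynamics is difficult even for one hidden layer and a linear rule.

Pellegrini and Biroli~\cite{PB} solved the mean-field dynamics~\cite{MMN} of a ReLU network trained with the hinge loss on spherically symmetric, linearly separable data. With infinitely many examples the output is linear at all times. They also estimated when a finite sample invalidates this solution. In terms of the training loss, their criterion for the onset of overfitting reads $\loss\approx(d/N)^{1/3}$. They left open how well the network generalizes once the whole sample is fitted. The scaling theory of Paccolat et al.~\cite{Pac} also leaves this last stage to numerics.

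In the last stage the unsatisfied examples lie so close to the boundary that their labels act as noise. The dynamics is non-convex and non-smooth, and its solutions need not be unique. Norm-based bounds become vacuous when the squared norm of the weights reaches $\sqrt{N/d}$, whereas a network that separates the sample linearly needs about $N/d$. Nothing in these arguments prevents the last examples from undoing what was learned before. We show that, for leaky ReLU networks in the rich regime, they do not.

{\bf Contribution.}
We study the model of~\cite{PB} with data uniform on a sphere and with a positive leak in the activation (Sec.~\ref{sec:model}). Our main results bound the test error along the whole trajectory, independently of the width (Sec.~\ref{ssec:main}). Theorem~\ref{thm:gauss} treats fixed dimension and Gaussian initialization at any bounded scale. Theorem~\ref{thm:small} treats all dimensions and all initializations of polynomially small norm, and shows that a number of examples nearly linear in $d$ is enough. To our knowledge, these are the first width-independent guarantees for the end of training on a halfspace without margin, with both layers trained and an initialization that is not sent to zero.

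The proof does not track the last stage. It compares the norm of the network with its slope across the boundary (Secs.~\ref{ssec:commit} and~\ref{ssec:growth}). For initializations of order one it also needs the explicit solution of~\cite{PB}, which we justify for sufficiently wide leaky networks up to times of about $N^{1/5}$ (Sec.~\ref{ssec:mf}).

{\bf Related works.}
Width-independent bounds for separable data usually assume a margin. This is the case for hinge loss SGD with a fixed second layer~\cite{BGMS}, in the kernel regime~\cite{JT}, and for the feature-learning results of~\cite{CB,Tel}. Frei, Cao and Gu~\cite{FCG} need no margin, but they use a fresh example at each step, so that no sample is ever fitted. Karhadkar et al.~\cite{Kar} treat the end of hinge loss training when the dimension is at least of the order of the sample size.

Sarussi, Brutzkus and Globerson~\cite{SBG} obtain a linear boundary by assuming that the nodes eventually agree on the sample. Lyu et al.~\cite{LLWA} prove convergence to a linear classifier for the logistic loss. They need a vanishing initialization, a uniqueness assumption, and special structure in the sample, such as invariance under $x\mapsto-x$. Linear teachers with the square loss are treated in~\cite{BF,TXS}. The uniform-in-time mean-field approximation of~\cite{GB} requires a loss decaying faster than $t^{-2}$, while here it decays as $t^{-1/2}$.

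We borrow the conservation law of~\cite{DHL}, the perceptron-type observation that leaky units drift along any separating direction~\cite{BGMS}, and the fast-rate bound of~\cite{SST}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Equations of motion for a finite training set}\label{sec:model}
The examples $x_1,\dots,x_N$ are independent and uniform on the sphere of radius $\sqrt d$ in $\Reals^d$, with $N>d\ge3$. Given a unit vector $\wref$, we write $x=x^\parallel\wref+x^\perp$ and take the label $y=\operatorname{sign}x^\parallel$. The network is
\[
f(x;\theta)=\sum_{i=1}^M a_i\,\sigma(w_i\cdot x),\qquad \sigma(z)=\max(z,\nu z),\qquad 0<\nu\le1,
\]
with parameters $\theta_i=(a_i,w_i)$. As in~\cite{COB,PB}, the predictor is $F_t=f(\cdot;\theta(t))-f(\cdot;\theta(0))$. Its training loss and test error are
\[
\loss(t)=\frac1N\sum_{k=1}^N\bigl(1-y_kF_t(x_k)\bigr)_+,\qquad \err(t)=\Prob_x\bigl(yF_t(x)\le0\bigr).
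\]
By \emph{Gaussian initialization at scale $\alpha$} we mean that the coordinates of $\theta(0)$ are $\mathcal N(0,\alpha/M)$, independent of each other and of the sample. For $\nu=0$ this is the model of~\cite{PB}, after rescaling the parameters and time and absorbing the hinge size and a power of $d$ into $\alpha$. The rich regime corresponds to bounded $\alpha$.

A \emph{solution} of the gradient flow is a locally absolutely continuous path such that, for almost every $t$,
\begin{equation}\label{eq:flow}
\dot a_i=w_i\cdot g_i,\qquad \dot w_i=a_i\,g_i,\qquad g_i=\sum_k u_k\,y_k\,s_{ik}\,x_k .
\end{equation}
The measurable weight $u_k(t)\in[0,1/N]$ equals $1/N$ if $y_kF_t(x_k)<1$ and $0$ if $y_kF_t(x_k)>1$. The measurable slope $s_{ik}(t)\in[\nu,1]$ is a subgradient of $\sigma$ at $w_i\cdot x_k$. The set of allowed velocities is compact, convex, upper semicontinuous and of linear growth, so solutions exist for all times~\cite{AC}. Our results apply to every solution.

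An absolutely continuous function has zero derivative almost everywhere on each of its level sets. The chain rule therefore holds with any choice of $u_k$ and $s_{ik}$, and gives
\begin{equation}\label{eq:cons}
\frac{d}{dt}\bigl(a_i^2-|w_i|^2\bigr)=0,\qquad \dot\loss=-\|\dot\theta\|^2,\qquad \loss(0)=1 .
\end{equation}
Set
\[
S=\sum_i a_i^2,\qquad U=\sum_k u_k,\qquad S_0=\|\theta(0)\|^2,\qquad K=1+\sqrt d\,S_0 .
\]
Since $\loss=\sum_ku_k(1-y_kF_t(x_k))$ and $|f(x_k;\theta(0))|\le K-1$, we have
\begin{equation}\label{eq:Sdot}
\dot S=2\sum_k u_ky_kf(x_k;\theta)\le 2KU-2\loss .
\end{equation}
Let $T_*\le\infty$ be the first time at which the loss vanishes. Before $T_*$ we have $U\ge1/N$. After $T_*$ the parameters are constant, by~\eqref{eq:cons}.

\begin{proposition}\label{prop:halt}
For almost every sample, $T_*<\infty$ for every solution if either
\begin{itemize}
\item[(a)] $|a_i(0)|>|w_i(0)|$ for some $i$, or
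\item[(b)] $\sqrt d\,S_0<1$ and $a_i(0)\sum_ky_k\sigma(w_i(0)\cdot x_k)>0$ for some $i$.
\end{itemize}
\end{proposition}
The proof is in Appendix~\ref{app:halt}. Under Gaussian initialization, (a) holds with probability $1-e^{-cM}$ for some $c=c(d)>0$, and the sign condition in (b) holds with probability $1-2^{-M}$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Analysis of the dynamics up to the end of training}

\subsection{Test error at all times}\label{ssec:main}
We write $n=N/d$ for the number of examples per dimension.

\begin{theorem}\label{thm:gauss}
Fix $d\ge3$, $\nu\in(0,1]$, $\alpha_0>0$ and $\delta\in(0,1)$. There is $C$ such that the following holds for all $N>d$, $M\ge1$ and $\alpha\in(0,\alpha_0]$. With probability at least $1-\delta$ over the sample and the Gaussian initialization at scale $\alpha$, every solution satisfies
\[
\err(t)\le C(\log N)^C\bigl(\loss(t)+N^{-5/63}\bigr)\qquad\text{for all }t\ge0 .
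\]
\end{theorem}

\begin{theorem}\label{thm:small}
Fix $\nu\in(0,1]$ and $\delta\in(0,1)$. There is $C$ such that, for all $N>d\ge3$, the following holds with probability at least $1-\delta$ over the sample. For every width, every initialization with $\|\theta(0)\|^2\le d^{-1/2}n^{-1/8}$, every solution and all $t\ge0$,
\begin{equation}\label{eq:tradeoff}
\err(t)\le C(\log N)^C\Bigl(\loss(t)+n^{-1/3}\bigl[n^{1/3}\bigl(\loss(t)+1/n\bigr)\bigr]^{-4/9}\Bigr).
\end{equation}
In particular, $\err(t)\le C(\log N)^C\bigl(\loss(t)+(d/N)^{1/27}\bigr)$.
\end{theorem}

Together with Proposition~\ref{prop:halt}, these theorems bound the test error of a network that has fitted the whole sample. In Theorem~\ref{thm:small} the initialization may even be chosen after seeing the data. The two terms of~\eqref{eq:tradeoff} balance at $\loss\approx(d/N)^{1/3}$, which is the overfitting threshold of~\cite{PB}. Lowering the loss by a further factor $k$ raises the bound by a factor of order at most $k^{4/9}$.

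From now on, $A\lesssim B$ means $A\le C(\log N)^CB$. The constant $C$ depends on $\nu$ and $\delta$, and also on $d$ and $\alpha_0$ in the setting of Theorem~\ref{thm:gauss}. It never depends on $M$, $\alpha$ or $t$. We may assume that $n\ge C'(\log N)^{C'}$ for any prescribed constant $C'$, since otherwise both theorems are trivial. The failure probability $\delta$ is shared among finitely many events. In both settings $\sqrt d\,S_0\lesssim1$, by Markov's inequality in the Gaussian case.

For a network $H(x)=\sum_jc_j\sigma(w_j\cdot x)$, put $\|H\|=\sum_j|c_j||w_j|$, and let $\loss_H$ and $\err_H$ be its training loss and test error. We say that $H$ has \emph{slope at least $\beta$} along a unit vector $v$ if $H(x+\tau v)-H(x)\ge\beta\tau$ for all $x\in\Reals^d$ and $\tau>0$. By~\eqref{eq:cons},
\begin{equation}\label{eq:norm}
\sum_i|w_i|^2\le S+S_0,\qquad \|F_t\|\le S+S_0 .
\end{equation}
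The following properties of the sample are proved in Appendix~\ref{app:sample}.

\begin{lemma}\label{lem:sample}
There is $c_0=c_0(\delta)\in(0,1)$ such that the following hold with probability at least $1-\delta$.
\begin{itemize}
\item[(i)] There is a unit vector $v$ with $y_k\,v\cdot x_k>0$ for all $k$ and, for all $u\in[0,1/N]^N$,
\[
I:=\sum_ku_ky_k\,v\cdot x_k\gtrsim U/n+U^2 .
\]
If constants may depend on $d$, one can take $v=\wref$.
\item[(ii)] Every network with $\|H\|\le c_0n^{1/3}$ has $\loss_H>c_0n^{-1/3}$.
\item[(iii)] Every network satisfies $\err_H\lesssim\loss_H+(1+\|H\|^2)/n$. If it has slope at least $\beta>0$ along some unit vector, then also
\begin{equation}\label{eq:gen}
\err_H\lesssim\loss_H+\Bigl(\frac{\|H\|^2}{\beta^2\,n}\Bigr)^{1/3}.
\end{equation}
\end{itemize}
\end{lemma}

Only the ratio of the norm to the slope enters~\eqref{eq:gen}. We shall show that the dynamics keeps this ratio well below $\sqrt n$.

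\subsection{Committed nodes and the slope of the output}\label{ssec:commit}
Fix $v$ as in Lemma~\ref{lem:sample}, with $v=\wref$ in the setting of Theorem~\ref{thm:gauss}. The components $p_i=v\cdot w_i$ obey
\begin{equation}\label{eq:pdot}
\dot p_i=a_iI_i,\qquad \nu I\le I_i:=v\cdot g_i\le I .
\end{equation}
The weights $a_i$ can change sign, so this drift can reverse. Call node $i$ \emph{committed} at time $t$ if $|p_i(t)|>|w_i(0)|$, and define
\[
\lambda(t)=\sum_{i\text{ committed}}a_i\,p_i,\qquad m(t)=\sum_{i\text{ not committed}}|w_i(0)|^2\le S_0 .
\]
We write $a$ and $p$ for the vectors $(a_i)$ and $(p_i)$.

\begin{lemma}\label{lem:commit}
A committed node stays committed, with $a_ip_i>0$ and $|p_i|$ non-decreasing. In particular, $m$ is non-increasing. Moreover, for $t\le T$, with $\lambda$, $S$ and $m$ evaluated at $T$:
\begin{itemize}
\item[(a)] $\|p(t)\|^2\le\lambda+S_0$, and $\lambda\le S+S_0$;
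\item[(b)] $a(T)\cdot\bigl(p(T)-p(t)\bigr)\le2\lambda+2\sqrt{Sm}$;
\item[(c)] $F_T$ has slope at least $\nu\lambda-\sqrt{Sm}-S_0$ along $v$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider a maximal interval on which node $i$ is committed. On it, \eqref{eq:cons} gives
\begin{equation}\label{eq:alow}
a_i^2\ge p_i^2-|w_i(0)|^2>0 .
\end{equation}
Thus $a_i$ and $p_i$ keep their signs, and $p_i$ moves monotonically in the direction of the sign of $a_i$. At the left endpoint $|p_i|=|w_i(0)|$, and $|p_i|$ is larger afterwards. Hence the two signs agree, $|p_i|$ is non-decreasing, and the interval never ends.

If $i$ is committed at $T$, it follows that $|p_i(t)|\le|p_i(T)|$, and \eqref{eq:alow} gives $p_i(T)^2\le a_i(T)p_i(T)+|w_i(0)|^2$. If it is not, then $|p_i(t)|\le|w_i(0)|$ for all $t\le T$. Summing over $i$, with the Cauchy--Schwarz inequality and~\eqref{eq:norm}, proves (a) and (b). For (c), a committed node has slope at least $\nu a_ip_i$, any other node has slope at least $-|a_i||w_i(0)|$, and $f(\cdot;\theta(0))$ is $S_0$-Lipschitz.
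\end{proof}

\subsection{Growth of the norm forces growth of the slope}\label{ssec:growth}
By~\eqref{eq:Sdot} the norm grows only when $\int U\,dt$ is large, and by~\eqref{eq:pdot} the large nodes then drift along $v$. The difficulty is that the norm can pass from one group of nodes to another. We use the dissipation in~\eqref{eq:cons} to find time intervals on which the same nodes stay large.

\begin{lemma}\label{lem:growth}
For finite times $s\le T\le T_*$,
\begin{equation}\label{eq:A}
S(s)^3\bigl(\loss(s)+1/n\bigr)^2\lesssim\lambda(T)+1 .
\end{equation}
If $S(T)>4S_0$, then at time $T$ we also have
\begin{equation}\label{eq:B}
S^7\lesssim N^2n^2\,(\lambda+1)(\lambda^2+Sm).
\end{equation}
\end{lemma}

\begin{proof}
Call $[r,\tau]$ a \emph{window} if $\|a(t)-a(\tau)\|\le\frac\nu2\|a(\tau)\|$ for all $t\in[r,\tau]$. On a window, \eqref{eq:pdot} gives
\[
a(\tau)\cdot\dot p(t)=\sum_ia_i(\tau)^2I_i+\sum_ia_i(\tau)\bigl(a_i(t)-a_i(\tau)\bigr)I_i\ge\frac\nu2S(\tau)I(t).
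\]
Therefore
\begin{equation}\label{eq:window}
a(\tau)\cdot\bigl(p(\tau)-p(r)\bigr)\ge\frac\nu2\,S(\tau)\int_r^\tau I\,dt .
\end{equation}

\emph{Proof of~\eqref{eq:A}.} The claim is trivial if $S(s)\le2S_0$. Otherwise let $\tau$ maximize $S$ on $[0,s]$. Integrating~\eqref{eq:Sdot} and using maximality, we get
\begin{equation}\label{eq:record}
\int_0^\tau U\ge\frac{S(\tau)}{4K},\qquad \int_t^\tau\loss\le K\int_t^\tau U\quad\text{for all }t\le\tau .
\end{equation}
By the Cauchy--Schwarz inequality, \eqref{eq:cons} and $U\ge1/N$,
\[
\|a(t)-a(\tau)\|^2\le\int_t^\tau\Bigl(\loss+\frac1N\Bigr)\int_t^\tau\frac{-\dot\loss}{\loss+1/N}\le(K+1)\log(N+1)\int_t^\tau U .
\]
The first part of~\eqref{eq:record} allows us to choose $r\in[0,\tau)$ with
\[
\int_r^\tau U=A:=\frac{\nu^2S(\tau)}{4(K+1)\log(N+1)} .
\]
Then $[r,\tau]$ is a window. The second part of~\eqref{eq:record} gives $(\tau-r)\loss(s)\le KA$, so
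\[
\int_r^\tau U^2\ge\frac{A^2}{\tau-r}\ge\frac{A\,\loss(s)}{K}.
\]
By Lemma~\ref{lem:sample}(i), $\int_r^\tau I\gtrsim S(\tau)(\loss(s)+1/n)$. Now \eqref{eq:window} and Lemma~\ref{lem:commit}(a) give
\[
S(\tau)^{3/2}\bigl(\loss(s)+1/n\bigr)\lesssim\|p(\tau)-p(r)\|\le2\sqrt{\lambda(T)+S_0}.
\]
Since $S(s)\le S(\tau)$, this proves~\eqref{eq:A}.

\emph{Proof of~\eqref{eq:B}.} Write $S=S(T)$. Since $\|a(0)\|<\frac12\sqrt S$, there is a last time $r<T$ at which $\|a(r)-a(T)\|=\frac\nu2\sqrt S$. Then $[r,T]$ is a window and $S(r)\ge S/4$. By~\eqref{eq:cons},
\[
\nu^2S/4\le(T-r)\int_r^T\|\dot a\|^2\le(T-r)\,\loss(r).
\]
On this window $I\gtrsim U/n\ge1/(Nn)$. Hence \eqref{eq:window} with Lemma~\ref{lem:commit}(b), and \eqref{eq:A} with $s=r$, give respectively
\[
\frac{S^2}{Nn\,\loss(r)}\lesssim\lambda+\sqrt{Sm},\qquad S^3\loss(r)^2\lesssim\lambda+1 .
\]
Multiplying the square of the first bound by the second eliminates $\loss(r)$.
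\end{proof}

\subsection{Validity of the mean-field solution}\label{ssec:mf}
Lemma~\ref{lem:commit}(c) is useful only when $m$ is small. For an initialization of order one, we must show that almost all nodes commit before overfitting starts. This is what the solution of~\cite{PB} predicts.

With a leak, that solution reads as follows. Put $c_\nu=(1+\nu)/2$, and define $\gamma$ and $\kappa$ by
\[
\dot\gamma=c_\nu\,\Ex\bigl[\,|x^\parallel|\,\Ind\{\kappa|x^\parallel|<1\}\bigr],\qquad \kappa=c_\nu\,\alpha\sinh2\gamma,\qquad\gamma(0)=0 .
\]
The mean-field output is $\kappa x^\parallel$, and the nodes follow the path $\bar\theta$ given by
\begin{gather*}
\bar a_i=a_i(0)\cosh\gamma+w_i^\parallel(0)\sinh\gamma,\\
\bar w_i^\parallel=w_i^\parallel(0)\cosh\gamma+a_i(0)\sinh\gamma,\qquad \bar w_i^\perp=w_i^\perp(0).
\end{gather*}

\begin{proposition}\label{prop:mf}
Fix $d,\nu,\alpha_0,\delta$ as in Theorem~\ref{thm:gauss}. There is $C_1$ such that the following holds for large $N$. Let $\Lambda_1=N^{1/20}(\log N)^{-C_1}$, let $M\ge N^{9/10}$ and $1/\Lambda_1\le\alpha\le\alpha_0$, and define $t_1$ by $e^{\gamma(t_1)}=\Lambda_1$. With probability at least $1-\delta$ over the sample and the Gaussian initialization, every solution satisfies
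\[
\sup_{t\le t_1}\|\theta(t)-\bar\theta(t)\|\le N^{-3/10},\qquad \loss(t_1)>c_0n^{-1/3},\qquad m(t_1)\lesssim N^{-1/20}.
\]
\end{proposition}

For fixed $\alpha$, the time $t_1$ is $N^{1/5}$ up to logarithmic factors. The proof, in Appendix~\ref{app:mf}, reaches polynomial times because the convexity of the hinge damps errors in the output. The same damping underlies the long-time fluctuation bounds of~\cite{CRBV}.

\subsection{Proof of the main results}\label{ssec:proof}
It suffices to consider a finite time $T\le T_*$. Unless stated otherwise, all quantities are evaluated at $T$.

{\bf Before the threshold.}
Suppose that $\loss\ge c_0n^{-1/3}$. From~\eqref{eq:A} and $\lambda\le S+S_0$ we get $S\lesssim1/\loss\lesssim n^{1/3}$. The first bound of Lemma~\ref{lem:sample}(iii) gives $\err\lesssim\loss+n^{-1/3}\lesssim\loss$. This proves both theorems in this case.

{\bf After the threshold.}
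Otherwise there is $t_0\le T$ with $\loss(t_0)=c_0n^{-1/3}$. Lemma~\ref{lem:sample}(ii) and~\eqref{eq:norm} give $S(t_0)\gtrsim n^{1/3}$. By~\eqref{eq:A} with $s=t_0$, and then Lemma~\ref{lem:commit}(a),
\begin{equation}\label{eq:lam}
\lambda\gtrsim n^{1/3},\qquad S\gtrsim n^{1/3}.
\end{equation}
Suppose that $Sm/\lambda^2\lesssim n^{-c}$ for an absolute constant $c>0$. Then $F_T$ has slope at least $\nu\lambda/2$ by Lemma~\ref{lem:commit}(c), and \eqref{eq:gen} gives
\begin{equation}\label{eq:final}
\err\lesssim\loss+\Bigl(\frac{S^2}{\lambda^2n}\Bigr)^{1/3}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Put $\ell=\loss+1/n$. By~\eqref{eq:A}, $S\lesssim\lambda^{1/3}\ell^{-2/3}$. Since $m\le n^{-1/8}$, \eqref{eq:lam} yields
\[
\frac{Sm}{\lambda^2}\lesssim\lambda^{-5/3}n^{2/3-1/8}\lesssim n^{-1/72},\qquad
\frac{S^2}{\lambda^2}\lesssim(\lambda\ell)^{-4/3}\lesssim(n^{1/3}\ell)^{-4/3}.
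\]
Thus \eqref{eq:final} applies and gives~\eqref{eq:tradeoff}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Here $n$ is proportional to $N$. The predictor is a network with $2M$ piecewise linear units, so its error sets form a class of VC dimension $O(Md\log(Md))$~\cite{BHLM}. If $M<N^{9/10}$, the relative VC inequality~\eqref{eq:vc} below gives $\err\lesssim\loss+N^{-1/10}$, which is enough.

Let $M\ge N^{9/10}$. We claim that $m\lesssim N^{-1/20}$. If $\alpha<1/\Lambda_1$, this follows from $m\le S_0\lesssim\alpha$. Otherwise Proposition~\ref{prop:mf} gives $t_1<t_0$, and $m$ is non-increasing.

By~\eqref{eq:B} and~\eqref{eq:lam},
\[
S\lesssim N^{4/7}\lambda^{3/7}+N^{2/3}(\lambda m)^{1/6}.
\]
The ratio of the second term to the first is $N^{2/21}\lambda^{-11/42}m^{1/6}\lesssim(N^{1/21}m)^{1/6}\lesssim1$. Hence $S\lesssim N^{4/7}\lambda^{3/7}$, and
\[
\frac{Sm}{\lambda^2}\lesssim N^{4/7}\lambda^{-11/7}m\lesssim N^{1/21-1/20},\qquad
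\frac{S^2}{\lambda^2N}\lesssim N^{1/7}\lambda^{-8/7}\lesssim N^{-5/21}.
\]
Thus \eqref{eq:final} applies and gives $\err\lesssim\loss+N^{-5/63}$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
The proof explains why the overfitting stage does limited damage. By the time it starts, the network has acquired a slope of order at least $(N/d)^{1/3}$ across the boundary, up to logarithms. Committed nodes cannot give this slope back. The last examples may inflate the weights much further, but doing so adds more slope. The output therefore remains increasing along a separating direction, and its decision boundary remains a graph of controlled complexity.

We have not determined the true learning curve. The bounds are asymptotic, and they are far weaker than the power laws observed in~\cite{Pac} on a related task. Part of the loss comes from allowing the norm to decrease while it passes to new nodes. In the setting of Theorem~\ref{thm:small}, suppose that $S$ equals its running maximum at a time $T\ge t_0$. The first window of Lemma~\ref{lem:growth} can then be taken to end at $T$. By \eqref{eq:window} and Lemma~\ref{lem:commit}(b) we get $S^2/n\lesssim\lambda$, and the exponent $1/27$ improves to $1/9$.

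The leak is essential to our argument through the lower bound in~\eqref{eq:pdot}: with a pure ReLU, an example can act on the network while most nodes are inactive on it. The pure ReLU, the crossover to lazy training at unbounded $\alpha$, and mislabeled data are outside our results.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section{Detailed calculations}

\subsection{The end of training}\label{app:halt}
We prove Proposition~\ref{prop:halt}. Almost surely $\min_k|x_k^\parallel|>0$. Before $T_*$ we have $\wref\cdot g_i\ge\nu\min_k|x_k^\parallel|/N$, so $\dot\loss\le-cS$ for some $c>0$. If $T_*=\infty$, then $S\to0$ along a sequence of times. In case (a) this contradicts~\eqref{eq:cons}.

In case (b), put $\Phi_i=\frac{a_i}N\sum_ky_k\sigma(w_i\cdot x_k)$ and $\Phi=\sum_i\Phi_i$. Along the same sequence $f(\cdot;\theta)\to0$, by~\eqref{eq:norm}. Since the loss is non-increasing, $\loss(t)\ge1+\Phi(0)$ for all $t$.

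As long as $y_kF_t(x_k)<1$ for all $k$, we have $\loss(t)=1+\Phi(0)-\Phi(t)$. Hence $\Phi\le0$ and $\frac{d}{dt}\|\theta\|^2=4\Phi\le0$. This gives $|F_t(x_k)|\le\sqrt d\,S_0<1$, so this phase never ends. But in this phase $\dot\Phi_i=|\dot\theta_i|^2$ and $\frac{d}{dt}|\theta_i|^2=4\Phi_i$. A node with $\Phi_i(0)>0$ therefore grows without bound, a contradiction.\qed

\subsection{Properties of the training set}\label{app:sample}
We prove Lemma~\ref{lem:sample}. Let $\Emp$ denote the empirical distribution, and let $\delta'$ be a small multiple of $\delta$. Each probabilistic assertion below fails with probability $O(\delta')$.

{\bf Part (i).}
Write $x_k=\sqrt d\,z_k/|z_k|$ with independent standard Gaussian vectors $z_k$. We have $|z_k|\lesssim\sqrt d$ for all $k$. Daniels' inequality~\cite{Dan} says that an empirical distribution function is everywhere at most $1/\delta'$ times the true one, with probability at least $1-\delta'$. Thus $\Emp(|z^\parallel|\le s)\le s/\delta'$ for all $s$. The examples with $|z_k^\parallel|\le\delta'U/2$ then carry weight at most $U/2$, and so
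\[
\sum_ku_k|z_k^\parallel|\ge\delta'U^2/4 .
\]
It remains to find a unit vector $v$ with $y_k\,v\cdot z_k\gtrsim1/n+|z_k^\parallel|$ for all $k$. For fixed $d$ we take $v=\wref$, since $\min_k|z_k^\parallel|\ge\delta'/N$.

In general, put $b=\delta'/n$ and $J=\{k:|z_k^\parallel|\le b\}$. By Markov's inequality, $|J|\le d/4$. Condition on the $z_k^\parallel$. Let $\xi\perp\wref$ be the solution of minimal norm of $y_k\,\xi\cdot z_k^\perp=1$ for $k\in J$, with $\xi=0$ if $J$ is empty. By the inverse Wishart law~\cite[Thm.~3.2.12]{Mui}, $|\xi|^2$ is distributed as $|J|/\chi^2_{d-|J|}$, so $|\xi|\lesssim1$. The vector $\xi$ is independent of the $z_k^\perp$ with $k\notin J$. Therefore
\[
R:=\max\Bigl(1,\,|\xi|,\,\max_{k\notin J}|\xi\cdot z_k^\perp|\Bigr)\lesssim1 .
\]
The vector $v_0=\wref+b\,\xi/(2R)$ has norm at most $2$. For $k\in J$ we have $y_kv_0\cdot z_k=|z_k^\parallel|+b/(2R)$. For $k\notin J$ we have $y_kv_0\cdot z_k\ge|z_k^\parallel|-b/2\ge(|z_k^\parallel|+b)/4$. We take $v=v_0/|v_0|$.

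{\bf Part (ii).}
For $j$ points $x'_k$ of norm at most $\sqrt d$ and independent uniform signs $\epsilon_k$, the contraction inequality gives
\begin{equation}\label{eq:rad}
\Ex\sup_{\|H\|\le1}\Bigl|\sum_k\epsilon_kH(x'_k)\Bigr|=\Ex\sup_{|w|\le1}\Bigl|\sum_k\epsilon_k\sigma(w\cdot x'_k)\Bigr|\le2\sqrt{dj}.
\end{equation}
Now put $b=n^{-1/3}$ and $J=\{k:|x_k^\parallel|\le b\}$. The density of $x^\parallel$ on $[-1,1]$ is bounded below uniformly in $d$, so $|J|\ge cNb$ for an absolute constant $c>0$. Given the $|x_k^\parallel|$ and the $x_k^\perp$, the labels are independent uniform signs. Also $y_kH(x_k)\le y_kH(x_k^\perp)+b\|H\|$ for $k\in J$. By~\eqref{eq:rad} and Markov's inequality, all networks satisfy
\[
\loss_H\ge\frac{|J|}N\Bigl(1-\|H\|\Bigl(b+\frac2{\delta'}\sqrt{d/|J|}\Bigr)\Bigr).
\]
Since $\sqrt{d/(Nb)}=b$, the claim follows for $c_0$ small enough.

{\bf Part (iii).}
We use the following consequence of~\cite[Thm.~1]{SST}. Let $\varphi:\Reals\to[0,1]$ have bounded second derivative, and consider a class of functions whose Rademacher complexity is at most $\mathfrak R$ on every sample of size $N$. With probability at least $1-\eta$, every $H$ in the class satisfies
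\[
\Ex\,\varphi(yH(x))\le\frac2N\sum_k\varphi(y_kH(x_k))+C_\varphi\Bigl(\mathfrak R^2\log^3N+\frac{\log(1/\eta)}N\Bigr).
\]
By~\eqref{eq:rad}, the class $\|H\|\le2^j$ has $\mathfrak R\le2^{j+1}/\sqrt n$. Take for $\varphi$ a smooth step that falls from $1$ to $0$ on $[0,1]$, or on $[-1,0]$, and take a union bound over $0\le j\le\log_2N$. Applying the result to $H/\mu$ gives, for all $H$ and all $\mu>0$,
\begin{align*}
\Prob(yH\le0)&\lesssim\Emp(yH<\mu)+(1+\|H\|^2/\mu^2)/n,\\
\Prob(yH\le-\mu)&\lesssim\Emp(yH<0)+(1+\|H\|^2/\mu^2)/n .
\end{align*}
Both bounds are trivial when $\|H\|/\mu>N/2$. The first, with $\mu=1/2$ and $\Emp(yH<1/2)\le2\loss_H$, proves the first claim.

Suppose that $H$ has slope at least $\beta$ along a unit vector, and let $z$ be standard Gaussian. Conditioning on the components of $z$ orthogonal to that vector gives $\Prob(|H(z)|\le2\mu)\le2\mu/\beta$. The point $x=\sqrt d\,z/|z|$ is independent of $|z|$, and $\Prob(|z|\le2\sqrt d)\ge3/4$. By homogeneity, $\Prob(|H(x)|\le\mu)\le3\mu/\beta$. Therefore
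\[
\err_H\le\Prob(yH\le-\mu)+\Prob(|H|\le\mu)\lesssim\loss_H+\frac1n+\frac{\|H\|^2}{\mu^2n}+\frac\mu\beta .
\]
Choosing $\mu^3=\beta\|H\|^2/n$, and noting that $\beta\le\|H\|$, proves~\eqref{eq:gen}.\qed

\subsection{Finite size corrections to the mean-field solution}\label{app:mf}
We prove Proposition~\ref{prop:mf}. Until the last paragraph, implicit constants do not depend on $C_1$. Put
\[
\Lambda=e^{\gamma},\qquad q=1+\alpha\Lambda^2,\qquad Q=\alpha\Lambda_1^2\ge\Lambda_1,\qquad \Delta=\theta-\bar\theta,\qquad D=\|\Delta\| .
\]
The density of $x^\parallel$ is bounded, and is bounded below near zero. Hence, up to constant factors, $q\asymp1+\kappa$ and $\dot\gamma\asymp q^{-2}$. Integrating in $\gamma$ and using $\alpha\Lambda_1\ge1$, we find
\begin{equation}\label{eq:times}
t_1\asymp Q^2,\qquad \Lambda_1^2\int_0^{t_1}\Lambda^{-2}\,dt\lesssim\Lambda_1^2(1+\alpha^2\Lambda_1^2)\lesssim Q^2 .
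\end{equation}

{\bf Finite number of data.}
The relative VC inequality~\cite[Thm.~5.1]{BBL} implies that, with probability at least $1-\delta'$, all sets $E$ in a class of VC dimension $V$ satisfy
\begin{equation}\label{eq:vc}
|\Emp(E)-\Prob(E)|\le C\bigl(\sqrt{\Prob(E)\,\epsilon}+\epsilon\bigr),\qquad \epsilon=\frac{V\log N+\log(1/\delta')}N .
\end{equation}
We apply it to intersections of at most four halfspaces.

{\bf Finite number of nodes.}
Let $r_i=|\theta_i(0)|$. With probability at least $1-\delta'$ we have $S_0\lesssim\alpha$ and, for all unit vectors $b,c\in\Reals^{d+1}$ and all $\eta>0$,
\begin{align}
\sum_ir_i^2\,\Ind\{|\theta_i(0)\cdot b|\le\eta r_i\}&\lesssim\alpha\,(\eta+M^{-1/2}),\label{eq:slab}\\
\Bigl|\sum_i(\theta_i(0)\cdot c)\,\sigma(\theta_i(0)\cdot b)-c_\nu\alpha\,b\cdot c\Bigr|&\lesssim\alpha M^{-1/2}.\label{eq:lln}
\end{align}
Indeed, each sum is $\alpha$ times an empirical mean over $M$ standard Gaussian vectors $\xi$. The corresponding expectations are $O(\eta)$ and $c_\nu\,b\cdot c$. Both families of functions are semialgebraic of fixed complexity, hence VC-subgraph, and have envelope $|\xi|^2$. Their expected uniform deviation is therefore $O(M^{-1/2})$~\cite[Thms.~2.6.7 and 2.14.1]{VW}.

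For $x$ on the sphere we have $\bar a_i=\theta_i(0)\cdot c$ and $\bar w_i\cdot x=\theta_i(0)\cdot b$, where
\[
c=(\cosh\gamma,\ \wref\sinh\gamma),\qquad b=(x^\parallel\sinh\gamma,\ \wref x^\parallel\cosh\gamma+x^\perp).
\]
Here $|c|\le\Lambda$, $1\le|b|\le\sqrt d\,\Lambda$ and $b\cdot c=x^\parallel\sinh2\gamma$. Using~\eqref{eq:lln} at times $t$ and $0$, we get
\begin{equation}\label{eq:width}
|f(x;\bar\theta)-f(x;\theta(0))-\kappa x^\parallel|\lesssim qM^{-1/2}.
\end{equation}

{\bf A differential inequality.}
Consider times $t\le t_1$ at which $D^2\le\alpha Q^{-6}$. Then $\|\theta\|^2\lesssim q\lesssim N^{1/10}$, so $\loss>c_0n^{-1/3}$ by Lemma~\ref{lem:sample}(ii). For almost all such times, every $w_i$ is non-zero. Indeed, $\dot w_i=0$ almost everywhere on $\{w_i=0\}$, which forces $a_i=0$ because $\wref\cdot g_i>0$. But $\theta_i$ never vanishes, since $|\dot\theta_i|\le\sqrt d\,|\theta_i|$.

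Let $\bar u_k=\frac1N\Ind\{\kappa|x_k^\parallel|<1\}$. We split $u=\bar u+(u-\bar u)$ in~\eqref{eq:flow} and bound the two contributions to $\frac12\frac{d}{dt}D^2=\Delta\cdot(\dot\theta-\dot{\bar\theta})$.

\emph{The weights $\bar u$.} As in~\cite{PB}, the symmetries $x\mapsto-x$ and $x^\perp\mapsto-x^\perp$ give
\[
\Ex\bigl[\Ind\{\kappa|x^\parallel|<1\}\,y\,\sigma'(w\cdot x)\,x\bigr]=\dot\gamma\,\wref\qquad\text{for all }w\ne0 .
\]
The band $\kappa|x^\parallel|<1$ has probability $\lesssim1/q$. Almost surely, at most $d-1$ examples are orthogonal to any $w\neq0$. Write the positive and negative parts of each coordinate of $x$ as integrals of indicators of halfspaces. Then \eqref{eq:vc} gives
\[
\Bigl|\sum_k\bar u_ky_ks_{ik}x_k-\dot\gamma\,\wref\Bigr|\lesssim(qN)^{-1/2}.
\]
The path $\bar\theta$ follows the linear field $(a,w)\mapsto\dot\gamma\,(w^\parallel,a\wref)$, whose norm is $\dot\gamma$. Since $\|\theta\|\lesssim\sqrt q$, the contribution of $\bar u$ and $\dot{\bar\theta}$ together exceeds $\dot\gamma D^2$ by an amount $\lesssim D/\sqrt N$.

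\emph{The weights $u-\bar u$.} Their contribution is $\sum_k(u_k-\bar u_k)y_kY_k$, where
\begin{align*}
Y_k&=\sum_i\bigl[(a_i-\bar a_i)\sigma(w_i\cdot x_k)+a_is_{ik}(w_i-\bar w_i)\cdot x_k\bigr]\\
&=f(x_k;\theta)-f(x_k;\bar\theta)+\sum_i(a_i-\bar a_i)s_{ik}(w_i-\bar w_i)\cdot x_k\\
&\qquad+\sum_i\bar a_i\bigl[\sigma(\bar w_i\cdot x_k)-s_{ik}\,\bar w_i\cdot x_k\bigr].
\end{align*}
The first sum in the last expression has modulus $\lesssim D^2\le\alpha^{1/3}D^{4/3}$. The second is controlled by counting changes of activation, as in the kernel regime~\cite{JT}. Its $i$-th term has modulus at most $\Lambda r_i|\bar w_i\cdot x_k|$, and vanishes unless $|\bar w_i\cdot x_k|\le\sqrt d\,|\Delta_i|$. By~\eqref{eq:slab}, the nodes with $|\bar w_i\cdot x_k|\le\eta r_i$ contribute $\lesssim\Lambda\alpha\eta(\eta+M^{-1/2})$. The others contribute at most $d\Lambda D^2/\eta$. Taking $\eta=(D^2/\alpha)^{1/3}+M^{-1/2}$ and using~\eqref{eq:width}, we obtain
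\[
\rho:=\max_k\bigl|Y_k-\bigl(F_t(x_k)-\kappa x_k^\parallel\bigr)\bigr|\lesssim\Lambda\alpha^{1/3}D^{4/3}+qM^{-1/2}.
\]
In particular $\rho\lesssim Q^{-3}+QN^{-9/20}$, so $\rho\le1/2$ for large $N$.

If $u_k>\bar u_k$, then $y_kF_t(x_k)\le1\le\kappa|x_k^\parallel|$. If $u_k<\bar u_k$, both inequalities are reversed. Consequently
\[
\sum_k(u_k-\bar u_k)y_kY_k\le\sum_k|u_k-\bar u_k|\Bigl(\rho-\bigl|1-\kappa|x_k^\parallel|\bigr|\Bigr)\le\rho\;\Emp\Bigl(\bigl|1-\kappa|x^\parallel|\bigr|\le\rho\Bigr).
\]
The last event is empty unless $\kappa\ge1/(2\sqrt d)$, in which case $\kappa\asymp q$. By~\eqref{eq:vc}, the right side is
\[
\lesssim\rho\,(\rho/q+1/N)\lesssim\rho^2/q+q/N^2\lesssim\alpha^{-1/3}D^{8/3}+QN^{-9/10}.
\]
Adding the two contributions, we find $C_2\lesssim1$ such that
\[
\frac12\frac{d}{dt}D^2\le\dot\gamma D^2+C_2\Bigl(\frac D{\sqrt N}+\alpha^{-1/3}D^{8/3}+QN^{-9/10}\Bigr).
\]

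{\bf Integration.}
Put $D_*^2=\alpha\min\{Q^{-6},(C_2t_1)^{-3}\}\gtrsim\alpha Q^{-6}$. As long as $D\le D_*$,
\[
\frac{d}{dt}D^2\le\Bigl(2\dot\gamma+\frac4{t_1}\Bigr)D^2+\frac{C_2^2t_1}N+2C_2QN^{-9/10}.
\]
Since $D(0)=0$, Gr\"onwall's lemma and~\eqref{eq:times} give
\[
D^2\lesssim Q^4/N+Q^3N^{-9/10}\lesssim Q^3N^{-9/10}=\alpha^3(\log N)^{-6C_1}N^{-3/5}.
\]
Hence $D^2/D_*^2\lesssim\alpha^8(\log N)^{-18C_1}$. Choose $C_1$ large, and then $N$ large. By continuity, $D$ never reaches $D_*$ on $[0,t_1]$, and $D\le N^{-3/10}$ there. This proves the first two claims.

Finally, a node that is not committed at $t_1$ has $|w_i^\parallel|\le r_i$. So either $|\bar w_i^\parallel|\le2r_i$ or $r_i\le|\Delta_i|$. We have $\bar w_i^\parallel=\theta_i(0)\cdot b$ for a vector $b$ with $|b|\ge\Lambda_1/2$. By~\eqref{eq:slab},
\[
m(t_1)\lesssim\alpha\bigl(\Lambda_1^{-1}+M^{-1/2}\bigr)+D^2\lesssim N^{-1/20},
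\]
which proves the third claim.\qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
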